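# One Date or an Error of Order $n^{-3/2}$: Monitoring a CVaR Limit in a Linear–Quadratic Portfolio Problem with Nontraded Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a Conditional Value-at-Risk (CVaR) limit imposed at all times can be replaced by the same limit at finitely many deterministic dates. The setting is the linear–quadratic Black–Scholes benchmark of Hu, Pesenti and Shi, with nonzero nontraded risk and a limit that can be met strictly at all times. We prove a dichotomy. Either the optimal strategy under the terminal constraint already respects the limit at all times, or the best choice of $n$ dates misses the optimal value by an amount of exact order $n^{-3/2}$. In the second case, the optimal strategy for any $n$ dates breaches the limit by at least a constant times $n^{-3/2}$. The second case occurs for every horizon and every positive loss limit when the confidence level is high enough and the nontraded risk is small enough.

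**Keywords:** Dynamic portfolio optimization; Conditional Value-at-Risk; Discrete monitoring; Lower bounds; Incomplete markets

**JEL Classification:** G11; C61; C63

## 1 Introduction

A risk limit is usually meant to hold throughout an investment period, but it is checked on a calendar. An investor who knows the calendar can take more risk just after a check and less just before the next. The frequency of checks therefore affects both the optimal strategy and the protection that the limit provides.

CVaR is convenient in optimization because it is a minimum over a scalar threshold [19]. Miller and Yang [14] used this to optimize CVaR in continuous time. Hu, Pesenti and Shi [8] treat a hard terminal CVaR constraint in a possibly incomplete market. They establish strong duality and solve the problem by searching over one multiplier and one threshold. In their experiments, the unconditional CVaR at earlier dates also stays below the limit. They note that this is not guaranteed.

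In this paper, we ask how far such a finite-dimensional dual method can go if the limit must hold at all times. Each additional date costs one multiplier and one threshold. We find the exact order of the error left by the best $n$ dates in the incomplete-market benchmark of [8]. Throughout, the nontraded risk is nonzero and some strategy meets the limit strictly at all times.

**Contributions.** The paper has three main parts.

First, we show that the multiplier of the continuously monitored constraint has a locally square-integrable density before maturity. No regularity of the optimal strategy is assumed.

Second, we prove that $n$ suitably placed dates approximate the optimal value within $O(n^{-3/2})$. The elementary bound for equally spaced dates is $O(n^{-1})$.

Third, we prove a matching lower bound for every choice of dates, in every instance where the terminal date alone is insufficient. The proof changes the speed at which risk is taken between dates, on paths close to the Value-at-Risk threshold. Thus either one date is exact, or accuracy $\varepsilon$ requires order $\varepsilon^{-2/3}$ dates. No instance is solved exactly by finitely many dates unless it is solved by maturity alone.

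Our question is related to several literatures. Risk constraints at several dates appear in [9, 22], and conditionally re-evaluated limits in [5, 18]. Duality and dynamic programming under expectation constraints are developed in [16, 4]. Daudin [6] proves that the multiplier of a running constraint on the law is bounded before maturity, for drift control and a smooth constraint. His hypotheses exclude both controlled volatility and the CVaR hinge. In smooth semi-infinite programming, discretization errors of second order in the mesh are available [23, 21]. Our lower bound rules that order out here. We know of no earlier sharp rate for discretizing a running CVaR constraint.

We borrow three ideas. Obtaining regularity by reparametrizing time in a dual problem follows Brenier [3] and Santambrogio [20]. The upper bound uses a stratified form of Maurey's sampling argument [17]. The exponent is that of the mean squared error in approximating a Brownian occupation time from $n$ observations [15, 1].

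Section 2 states the problem, and Section 3 develops its dual structure. Section 4 proves regularity. Sections 5 and 6 give the upper and lower bounds. Section 7 gives examples, and Section 8 concludes.

## 2 Market Model and Monitoring Problem

Let $\mathbf B=(B,B^\perp)$ be a planar Brownian motion with augmented filtration $\mathbb F$. In [8, Section 5], a dollar exposure $\varphi$ produces wealth $w_0+\int\varphi(\mu\,dt+\sigma\,dB)+\beta^\perp B^\perp$. Its cost is $\mathbb E\int(\frac\gamma2\sigma^2\varphi^2-\mu\varphi)\,dt$ plus a constant.

Multiply time by $(\mu/\sigma)^2$, multiply gains and costs by $\gamma$, and put $u=\gamma\sigma^2\varphi/\mu$ and $\beta=\gamma\sigma\beta^\perp/\mu$. Up to a constant in the cost, the model becomes
$$
W^u_t=\int_0^tu_r\,(dr+dB_r)+\beta B_t^\perp,\qquad J(u)=\tfrac12\|u-1\|^2 .
$$
Here $u$ ranges over the predictable processes in $L^2_{\mathbb F}=L^2([0,T]\times\Omega)$, with norm $\|\cdot\|$. The Merton strategy is $u\equiv1$. A limit $c_0$ in the original units becomes $c=\gamma(w_0+c_0)$.

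Fix $\alpha\in(0,1)$, and write $p=1-\alpha$ and $H_t(u)=\operatorname{CVaR}_\alpha(-W_t^u)$. We use the standard representations
$$
pH_t(u)=\min_{x\in\mathbb R}\big\{\mathbb E(x-W_t^u)^+-px\big\}=\max_{0\le\xi\le1,\ \mathbb E\xi=p}\mathbb E[-\xi W_t^u].\tag{2.1}
$$
Every $p$-quantile of $W^u_t$ attains the minimum.

**Assumption 2.1** (Nontraded risk and Slater condition). We have $\beta>0$. There are $u^\circ\in L^2_{\mathbb F}$ and $\delta>0$ with $H_t(u^\circ)\le c-\delta$ for all $t\in[0,T]$.

This assumption is in force throughout. It implies $c>0$. If $\kappa$ denotes the CVaR of a standard normal variable, the Slater condition holds with $u^\circ=0$ whenever $c>\beta\kappa\sqrt T$. Set
$$
\Lambda=J(u^\circ)/\delta,\qquad \bar u=1+\Lambda/p .
$$

For a nonempty closed set $S\subset[0,T]$, define
$$
V(S)=\min\{J(u):H_t(u)\le c\text{ for all }t\in S\}.
$$
The unique minimizer $u^S$ is the projection of $1$ onto a closed convex set. Write $V^\star=V([0,T])$ and $u^\star=u^{[0,T]}$. The quantity of interest is
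$$
G_n=V^\star-\sup_{|S|\le n}V(S).
$$

**Remark 2.2.** We show below that $0\le u^S\le\bar u$. Our results therefore also hold with a compact action set, as in [8], provided it contains $[0,\bar u]$.

Allowing a larger filtration in which $\mathbf B$ remains Brownian gives no advantage. Projecting a strategy onto $\mathbb F$ replaces $W_t$ by $\mathbb E[W_t\mid\mathcal F_t]$, and increases neither $J$ nor $H_t$.

Below, $C$ is a positive constant that may change between lines. It may depend on the model and on a fixed compact subinterval of $(0,T)$. It never depends on $n$, on the finite set of dates, or on the small parameters $\epsilon,\Delta,s$.

## 3 Primal–Dual Formulation

### 3.1 Multipliers and dual processes

**Proposition 3.1** (Multiplier). For each $S$ there is a nonnegative measure $\lambda^S$, of mass at most $\Lambda$ and carried by $\{t\in S:H_t(u^S)=c\}$, such that
$$
V(S)=\min_u\Big\{J(u)+\int(H_t(u)-c)\,\lambda^S(dt)\Big\}.\tag{3.1}
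$$
The minimum is attained at $u^S$, and $\lambda^S$ vanishes near $0$.

*Proof.* The map $u\mapsto(H_t(u)-c)_{t\in S}$ is convex with values in $C(S)$, and $u^\circ$ is a Slater point. The convex multiplier theorem [13, §8.3] gives (3.1) and complementary slackness. Inserting $u^\circ$ bounds the mass. The last claim follows from $H_0=0<c$ and continuity in $t$. ∎

A *dual process* has the form $A_t=p^{-1}\int_{[0,t]}\xi_r\,\nu(dr)$. Here $\nu$ is a finite nonnegative measure, and $\xi$ is progressively measurable with $0\le\xi_r\le1$ and $\mathbb E\xi_r=p$ for $\nu$-a.e. $r$. Define $Y,Z,Z^\perp$ by
$$
Y_t=1+\mathbb E[A_T-A_t\mid\mathcal F_t],\qquad A_T=|\nu|+\int_0^T(Z\,dB+Z^\perp dB^\perp).
$$
Integration by parts gives
$$
\mathbb E\int W^u\,dA=\mathbb E\int_0^T\big[u(Y-1+Z)+\beta Z^\perp\big]dt.\tag{3.2}
$$
Completing the square, we obtain
$$
J(u)-\mathbb E\int(W^u+c)\,dA=Q(A)+\tfrac12\|u-Y-Z\|^2,
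$$
where
$$
Q(A)=\mathbb E\int_0^T\big[\tfrac12-\tfrac12(Y+Z)^2-\beta Z^\perp\big]dt-c|\nu|.
$$
Since $u^\star$ is feasible at all times, (2.1) shows that every dual process satisfies
$$
\tfrac12\|u^\star-Y-Z\|^2\le V^\star-Q(A).\tag{3.3}
$$

### 3.2 Smooth feedback approximation

We quote four results on parabolic equations. In (P2)–(P4), $a$ and $b$ are smooth and bounded, and $a\ge\beta^2$. The constants there depend only on these bounds, on $T$, and in (P2) on $t_0$.

- **(P1)** A uniformly parabolic Hamilton–Jacobi–Bellman equation with a compact control set, whose data are smooth and bounded with bounded derivatives, has a classical solution with bounded Hölder continuous derivatives $v_t,v_w,v_{ww}$ [10, Chapter 6; 7, §IV.4].
- **(P2)** Solutions of $\Phi_t=\frac12(a\Phi_w)_w-b\Phi_w$ with values in $[0,1]$ are uniformly Hölder continuous on $[t_0,T]\times\mathbb R$, for each $t_0>0$ [12, §III.10].
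- **(P3)** The fundamental solution of $z_t+(\frac12az_w+bz)_w=0$ is at most $C(r-t)^{-1/2}\exp(-(w-x)^2/(C(r-t)))$ [2].
- **(P4)** Let $X\ge0$ solve $X_t+\frac12aX_{ww}+bX_w=0$ on $(t-r^2,t+2r^2)\times(x-2r,x+2r)$, with $r\le1$. Then $X(t+r^2,w)\le CX(t,w')$ for $w,w'\in[x-r,x+r]$ [11].

Fix $S$, and write $u=u^S$, $W=W^u$ and $\lambda=\lambda^S$. Let $k_t$ be the lower $p$-quantile of $W_t$. It is Borel in $t$, and bounded by Chebyshev's inequality. Put $w_*=\inf_tk_t-2$.

Let $\ell_\epsilon$ be smooth and convex, with $\ell_\epsilon(x)=x^+$ for $|x|\ge\epsilon$. Let $\varrho_\epsilon$ be a smooth probability density supported in $(\epsilon/2,\epsilon)$. For small $\epsilon$, set
$$
F(t,w)=\frac1p\int\varrho_\epsilon(r-t)\,\ell_\epsilon(k_r-w)\,\lambda(dr),\qquad f=-F_w,\qquad\lambda^\epsilon(t)=\int\varrho_\epsilon(r-t)\,\lambda(dr).
$$
Then $0\le f\le\lambda^\epsilon/p$, $F_{ww}\ge0$ and $\int F_{ww}\,dw=\lambda^\epsilon/p$. On $\{w\le w_*+1\}$ we have $f=\lambda^\epsilon/p$ and $F_{ww}=0$.

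Let $v(t,w)$ be the value function for the running cost $\frac12(u-1)^2+F$ and zero terminal cost. Define
$$
y=1-v_w,\quad z=v_{ww},\quad\mathsf u=\frac y{1+z},\quad a=\beta^2+\mathsf u^2,\quad\mathcal D=\partial_t+\tfrac12a\,\partial_{ww}+\mathsf u\,\partial_w,
$$
and
$$
\Xi(x)=\tfrac12\big(x-\beta^2/x\big),\qquad q=\Xi(\mathsf u),\qquad\pi=yq .
$$
These functions depend on $\epsilon$. The function $\pi$ is the Hamiltonian, up to sign and an additive constant.

**Proposition 3.2** (Feedback equations). The functions $y,z$ are smooth with bounded derivatives, $1\le y\le\bar u$, and $z\ge0$. The feedback $\mathsf u$ is optimal over $L^2_{\mathbb F}$. Moreover,
$$
\mathcal Dy=-f,\qquad\mathcal D\pi=\tfrac12aF_{ww}-\mathsf uf,\qquad\mathcal Dq=\frac{az}y\,q_w+\frac a{2y}\Big(F_{ww}-\frac f{\mathsf u}\Big),\tag{3.4}
$$
$$
z(t,w)\le C\int_t^T\!\!\int(r-t)^{-1/2}e^{-(w-x)^2/(C(r-t))}F_{ww}(r,x)\,dx\,dr.\tag{3.5}
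$$
In particular, there is $u_0>0$, independent of $\epsilon$, such that $\mathsf u\ge u_0$ on $\{w\le w_*\}$.

*Proof.* First restrict the controls to $[0,\bar u]$. Subtracting $p^{-1}\ell_1(-w)\int_t^T\lambda^\epsilon$ from the unknown makes the data bounded. By (P1) and verification, the restricted value function is a classical solution.

It is convex in $w$, because the cost is jointly convex in initial wealth and control. The bound on $f$ gives $-\Lambda/p\le v_w\le0$. Hence the minimizer of the Hamiltonian over all of $\mathbb R$ is $\mathsf u\in(0,\bar u]$, and the restriction is inactive. The equation reads
$$
v_t+F+\tfrac12(1-\beta^2)=\tfrac12\mathsf uy-\tfrac12\beta^2(1+z)=\pi .
$$
Schauder estimates give smoothness, and verification gives optimality over $L^2_{\mathbb F}$.

Differentiating the equation gives $\mathcal Dy=-f$ and $\mathcal Dv_t=-F_t$. The second identity yields the formula for $\mathcal D\pi$. The formula for $\mathcal Dq$ follows from
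$$
\mathcal D(yq)=y\,\mathcal Dq-qf-azq_w,\qquad\mathsf u-q=a/(2\mathsf u).
$$
One more derivative gives $z_t+(\frac12az_w+\mathsf uz)_w=-F_{ww}$, so (P3) yields (3.5). For $w\le w_*$ we have $|w-x|\ge1$ on the support of $F_{ww}$. Thus $z\le C$ there. ∎

Let $u^\epsilon$ and $W^\epsilon$ be the strategy and wealth generated by $\mathsf u$. Put $\Pi^\epsilon_t=\pi(t,W_t^\epsilon)$.

**Proposition 3.3** (Structure of the optimizer).

(i) As $\epsilon\to0$, we have $u^\epsilon\to u$ in $L^2_{\mathbb F}$ and $\sup_t|W^\epsilon_t-W_t|\to0$ in $L^2$. For $t>0$, the law of $W_t$ has no atoms and charges every half-line $(-\infty,x]$.

(ii) Let $\xi_t=\mathbf 1_{\{W_t<k_t\}}$ and $dA=\xi\,d\lambda/p$. Then $A$ is a dual process, $Q(A)=V(S)$, and $0<u=Y+Z\le Y\le\bar u$. Also, in $L^2_{\mathbb F}$,
$$
\Pi^\epsilon\to\Pi:=Y\,\Xi(u)=\tfrac12(uY+\beta Z^\perp-\beta^2).
$$

(iii) Almost everywhere, $u_t\ge u_0$ on $\{W_t\le w_*\}$, and $u_t\ge1/(1+CR(t))$. Here $R(t)=\int_{(t,T]}(r-t)^{-1/2}\lambda(dr)$ is integrable on $[0,T]$.

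*Proof.* (i) By (2.1) and (3.1), $u$ minimizes the strongly convex functional
$$
\mathcal J(u')=J(u')+p^{-1}\,\mathbb E\int(k_t-W_t^{u'})^+\lambda(dt).
$$
The smoothed cost converges to $\mathcal J$ at $u$, and uniformly over strategies bounded by $\bar u$. Hence $\mathcal J(u^\epsilon)\to\mathcal J(u)$, which gives both convergences.

The distribution function of $W^\epsilon_t$ solves the equation in (P2) with $b=\mathsf u$. Its limit is therefore continuous. After a Girsanov change of measure, $W$ is a Brownian motion run on a clock with rate in $[\beta^2,\beta^2+\bar u^2]$. That Brownian motion stays below $x$ throughout $[\beta^2t,(\beta^2+\bar u^2)t]$ with positive probability.

(ii) Since $\mathbb P(W_r=k_r)=0$, we have $\mathbb E\xi_r=p$. Bounded convergence also gives $A_t^\epsilon:=\int_0^tf(r,W^\epsilon_r)\,dr\to A_t$ in $L^2$.

By (3.4) and Itô's formula, the triple $(Y,Z,Z^\perp)$ associated with $A^\epsilon$ is $(y,\mathsf u-y,-\beta z)(t,W_t^\epsilon)$. It converges in $L^2_{\mathbb F}$ to the triple associated with $A$. In the limit, $u=Y+Z$ and $u(1-Z^\perp/\beta)=Y$. This gives the bounds and the statements about $\Pi$. Complementary slackness gives $\mathbb E\int(W+c)\,dA=0$, so $Q(A)=J(u)$.

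(iii) By (3.5), $z(t,\cdot)\le C\int\varrho_\epsilon(x)R(t+x)\,dx$. The right side converges to $CR$ in $L^1$. Pass to the limit in this bound and in $\mathsf u\ge u_0$. ∎

## 4 Regularity under Continuous Monitoring

From now on, $u,W,\lambda,k,\xi,A,Y,Z,Z^\perp,\Pi$ refer to $S=[0,T]$. We call $t$ a *contact time* if $H_t(u)=c$. The symbol $\mathcal T$ denotes a compact subinterval of $(0,T)$.

**Proposition 4.1** (Time shifts). The mean $\mathbb E\Pi_t$ is constant for a.e. $t$. For each $\mathcal T$ and small $|s|$, there is a copy $(\widetilde W,\widetilde u)$ of $(W,u)$ such that
$$
\sup_{t\in\mathcal T}\mathbb E|W_{t+s}-\widetilde W_t|^2+\int_{\mathcal T}\mathbb E|u_{t+s}-\widetilde u_t|^2dt\le Cs^2.\tag{4.1}
$$

*Proof.* Take $\chi\in C_c^\infty(0,T)$ and $\tau(t)=t+s\chi(t)$. The process $\widetilde{\mathbf B}_t=\int_0^t\tau'(r)^{-1/2}d\mathbf B_{\tau(r)}$ is a Brownian motion generating $(\mathcal F_{\tau(t)})$. A tilde denotes the same functional evaluated on $\widetilde{\mathbf B}$.

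Define a dual process $A^s$ by $A^s_{\tau(t)}=\widetilde A_t$. Its triple at time $\tau(t)$ is $(\widetilde Y_t,\widetilde Z_t/\sqrt{\tau'},\widetilde Z^\perp_t/\sqrt{\tau'})$. Hence
$$
Q(A^s)=\mathbb E\int_0^T\Big[\tfrac12\tau'-\tfrac12\big(\sqrt{\tau'}\,Y+Z\big)^2-\beta\sqrt{\tau'}\,Z^\perp\Big]dt-c|\lambda|.\tag{4.2}
$$
This is smooth in $s$, and by (3.3) it is maximal at $s=0$. Its derivative there is
$$
\tfrac12\int\chi'\,\mathbb E[1-uY-\beta Z^\perp]\,dt=0,
$$
which proves the first claim.

It follows that $V^\star-Q(A^s)\le Cs^2$. Since $Z$ is bounded, (3.3) gives $\int_0^T\mathbb E|u_{\tau(t)}-\widetilde u_t|^2dt\le Cs^2$. Now compare
$$
W_{\tau(t)}=\int_0^tu_{\tau(r)}\big(\tau'dr+\sqrt{\tau'}\,d\widetilde B_r\big)+\beta\int_0^t\sqrt{\tau'}\,d\widetilde B^\perp_r
$$
with $\widetilde W_t$, and choose $\chi=1$ on $\mathcal T$. ∎

**Proposition 4.2** (Density of the multiplier). On $(0,T)$, the measure $\lambda$ has a density in $L^2_{\rm loc}(0,T)$.

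*Proof.* Choose a smooth $\psi$ with $\mathbf 1_{(-\infty,w_*-1]}\le\psi\le\mathbf 1_{(-\infty,w_*]}$. On its support, $u_0\le\mathsf u\le\bar u$, so $q$ and $z$ are bounded uniformly in $\epsilon$. There, (3.4) gives
$$
\mathcal De^{-q}=e^{-q}\Big[\tfrac12aq_w^2-\frac{az}y\,q_w+\frac{a\lambda^\epsilon}{2p\,\mathsf uy}\Big].
$$
In $\mathcal D(\psi^2e^{-q})$, each term linear in $q_w$ carries a factor $\psi$. Young's inequality absorbs these terms into $\psi^2q_w^2$, leaving
$$
\mathcal D(\psi^2e^{-q})\ge C^{-1}\psi^2\lambda^\epsilon-C .
$$
Put $g(t)=\mathbb E[\psi^2(W_t)\exp(-\Xi(u_t\vee u_0))]$. Apply Itô's formula along $W^\epsilon$ and let $\epsilon\to0$. In the sense of distributions on $(0,T)$,
$$
C^{-1}\,\mathbb E[\psi^2(W_t)]\,\lambda(dt)\le C+g'.
$$
The function $g$ is the mean of a Lipschitz function of $(W_t,u_t)$. By (4.1), $g'\in L^2_{\rm loc}$. Finally, $\mathbb E\psi^2(W_t)$ is continuous and positive for $t>0$. ∎

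**Proposition 4.3** (Wealth near the threshold). For each $\mathcal T$:

(i) $W_t$ has a density bounded by $C$ for all $t\in\mathcal T$.

(ii) For Lebesgue-a.e. contact time $t\in\mathcal T$, all $\Delta\le C^{-1}$, and all $t'\in\mathcal T$ with $|t'-t|\le3\Delta$,
$$
|k_{t'}-k_t|\le\tfrac12\sqrt\Delta,\qquad\mathbb P\big(|W_{t'}-k_t|\le\sqrt\Delta\big)\ge C^{-1}\sqrt\Delta .
$$

*Proof.* Let $\mu_t$ be the law of $W_t$, and let $m_t(dw)=\mathbb E[\beta^2+u_t^2;\,W_t\in dw]$. For $\phi'\in C_c^\infty$, (4.1) gives
$$
|\mathbb E\phi(W_{t+s})-\mathbb E\phi(W_t)|\le C|s|\,\|\phi'\|_{L^2(\mu_t)}+O(s^2).
$$
Use Itô's formula and a countable dense family of test functions. For a.e. $t$ and all such $\phi$, we obtain $|\int\phi''dm_t|\le C\|\phi'\|_{L^2(\mu_t)}$.

Thus the distributional derivative of $m_t$ is $b_t\mu_t$, with $\|b_t\|_{L^2(\mu_t)}\le C$. It has total variation at most $C$, so $m_t$ has a density bounded by $C$. Since $\beta^2\mu_t\le m_t$, claim (i) holds for a.e. $t$, and then for all $t$ by weak continuity. It also follows that $\|m_t'\|_{L^2(dw)}\le C$. Hence $m_t(\cdot)$ is uniformly $\frac12$-Hölder.

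Let $U(t,x)=\mathbb E(x-W_t)^+$. Itô's formula and mollification give
$$
U(t',x)-U(t,x)=\int_t^{t'}\big(\tfrac12m_r(x)-\mathbb E[u_r;\,W_r<x]\big)dr.
$$
The integrand is uniformly Hölder in $x$. So, for a.e. $t$, it equals $\partial_tU(t,x)$ simultaneously for all $x$.

By (4.1), $t\mapsto H_t(u)$ is locally Lipschitz. Its derivative therefore vanishes at a.e. contact time. By (2.1), the function $t'\mapsto U(t',k_t)-pk_t-pH_{t'}(u)$ is nonnegative and vanishes at $t'=t$. At a.e. contact time we conclude that
$$
m_t(k_t)=2\,\mathbb E[u_t\xi_t]\ge2u_0\,\mathbb P(W_t\le w_*)\ge C^{-1}.
$$
By Hölder continuity, the density of $W_t$ is at least $C^{-1}$ on $[k_t-C^{-1},k_t+C^{-1}]$.

Finally, (i), (4.1) and Chebyshev's inequality give
$$
\sup_x|\mathbb P(W_{t'}\le x)-\mathbb P(W_t\le x)|\le C\inf_{\eta>0}\big(\eta+|t'-t|^2\eta^{-2}\big)\le C|t'-t|^{2/3}.
$$
Both parts of (ii) follow, since $\Delta^{2/3}=o(\sqrt\Delta)$. ∎

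## 5 Upper Bound

The constraint itself limits how quickly paths can enter and leave the tail.

**Proposition 5.1** (Stability of the tail event). Let $t<t'$ be contact times with $\Delta=t'-t\le T-t'$. Then $\mathbb E|\xi_t-\xi_{t'}|\le C\sqrt\Delta$, with $C$ uniform on $[0,T]$.

*Proof.* We may assume that $\Delta$ is small. Put $t''=t'+\Delta$, $x=k_{t''}$ and $\Phi(r)=\mathbb E(x-W_r)^+-px$. By (2.1), $\Phi(t'')\le pc\le\min\{\Phi(t),\Phi(t')\}$. Let $L$ be the local time of $W$ at $x$. Since the drift is bounded, Tanaka's formula gives
$$
\mathbb E[L_{t''}-L_t]\le C\Delta,\qquad\Phi(r)-pc\le C\Delta\quad(r=t,t').
$$

The quadratic variation of $W$ has a rate bounded above and below. By the Burkholder–Davis–Gundy inequality, its martingale increment over the time $\Delta$ after any stopping time has conditional mean absolute value at least $4c_1\sqrt\Delta$, for a fixed $c_1>0$.

Let $\mathcal E=\{\min_{[t,t']}|W-x|\le c_1\sqrt\Delta\}$. Apply Tanaka's formula from the first time in $[t,t']$ at which $|W-x|\le c_1\sqrt\Delta$. This gives
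$$
\mathbb E[L_{t''}-L_t]\ge(2c_1\sqrt\Delta-C\Delta)\,\mathbb P(\mathcal E).
$$
Hence $\mathbb P(\mathcal E)\le C\sqrt\Delta$.

For $r=t,t'$ we have
$$
\Phi(r)-pc=\mathbb E\big[|W_r-x|\,|\xi_r-\mathbf 1_{\{W_r<x\}}|\big].
$$
Therefore $\mathbb E[|\xi_r-\mathbf 1_{\{W_r<x\}}|;\,\mathcal E^c]\le C\sqrt\Delta$. On $\mathcal E^c$, the indicators $\mathbf 1_{\{W_t<x\}}$ and $\mathbf 1_{\{W_{t'}<x\}}$ coincide. ∎

**Theorem 5.2** (Upper bound). Under Assumption 2.1, for every $n\ge1$ there is a set $S$ of at most $n$ dates with
$$
\tfrac12\|u^S-u^\star\|^2\le V^\star-V(S)\le Cn^{-3/2}.
$$

*Proof.* The first inequality is the projection property of $u^S$, since $u^\star$ is feasible for $S$. For the second, it suffices to use $3n+1$ dates and then adjust $C$.

For $t\le r$, define $g_{t,r}\in L^2_{\mathbb F}$ by
$$
\langle g_{t,r},e\rangle=\mathbb E\Big[\xi_t\int_0^re_{r'}\,(dr'+dB_{r'})\Big].
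$$
Then $\|g_{t,r}-g_{t,t}\|^2\le r-t$, and $\|g_{t,r}-g_{t',r}\|^2\le C\,\mathbb E|\xi_t-\xi_{t'}|$ for $t,t'\le r$. By (3.2), $u^\star-1=p^{-1}\int g_{t,t}\,\lambda(dt)$.

Put $d=2^{-n}T$. Cut $(0,T-d]$ at the multiples of $T/n$, at the points $T(1-2^{-j})$, and at the $n$-quantiles of $\lambda|_{(0,T)}$. Proposition 4.2 excludes atoms. We obtain at most $3n$ intervals $I$ with
$$
|I|\le T/n,\qquad|I|\le\operatorname{dist}(I,T),\qquad\lambda(I)\le\Lambda/n .
$$
Discard those of zero mass. In each remaining interval, sample $t_I$ independently from $\lambda|_I/\lambda(I)$. These are almost surely contact times. By Proposition 5.1, the mean of
$$
\Big\|\sum_I\Big(\lambda(I)g_{t_I,t_I}-\int_Ig_{t,t}\,\lambda(dt)\Big)\Big\|^2
$$
is at most $C\sum_I\lambda(I)^2\sqrt{|I|}\le Cn^{-3/2}$. Fix contact times achieving this bound, let $S=\{t_I\}_I\cup\{T\}$, and set
$$
\hat g=\frac1p\Big(\sum_I\lambda(I)g_{t_I,t_I}+\int_{(T-d,T]}g_{t,T}\,\lambda(dt)\Big).
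$$
Then $\|u^\star-1-\hat g\|^2\le Cn^{-3/2}+Cd$.

Write $e=u^S-u^\star$. By (2.1), $\langle g_{t_I,t_I},e\rangle\ge0$. For a contact time $t>T-d$,
$$
\langle g_{t,T},e\rangle\ge-pc-\mathbb E[\xi_tW_T]=-\mathbb E[\xi_t(W_T-W_t)]\ge-\bar ud .
$$
Consequently,
$$
V(S)=V^\star+\langle u^\star-1,e\rangle+\tfrac12\|e\|^2\ge V^\star-Cd-\tfrac12\|u^\star-1-\hat g\|^2\ge V^\star-Cn^{-3/2}.\qquad∎
$$

**Remark 5.3.** Conditional Jensen's inequality gives $H_t(u^S)\le H_{t'}(u^S)+\bar u(t'-t)$ for $t<t'$. With (3.1), this yields the $O(1/n)$ bound for equally spaced dates. The dates in Theorem 5.2 depend on $\lambda$.

## 6 Lower Bound

### 6.1 Drift of the Hamiltonian near the threshold

Suppose that $\lambda((0,T))>0$. By Propositions 3.3(iii), 4.2 and 4.3, we can fix $\mathcal T$, a Borel set $\mathcal G\subset\mathcal T$ of positive Lebesgue measure, and $\lambda_0,u_1>0$ such that for every $t\in\mathcal G$:

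- the density of $\lambda$ at $t$ is at least $\lambda_0$;
- the conclusion of Proposition 4.3(ii) holds;
- $u_t\ge u_1$ almost surely.

Call $I=[t_I,t_I+3\Delta]\subset\mathcal T$ *full* if $|I\cap\mathcal G|\ge\frac56|I|$. Its thirds $I_1,I_2,I_3$ then each meet $\mathcal G$ in measure at least $\Delta/2$.

For a full interval, choose $t^*\in I\cap\mathcal G$ and put
$$
x_I=k_{t^*},\qquad\mathcal N_I=\{|W_{t_I}-x_I|\le\sqrt\Delta\}.
$$
Let $\chi_I$ be the Lipschitz function vanishing outside $I$ with
$$
\chi_I'=\frac{\Delta\,\mathbf 1_{\mathcal G\cap I_1}}{|\mathcal G\cap I_1|}-\frac{\Delta\,\mathbf 1_{\mathcal G\cap I_3}}{|\mathcal G\cap I_3|}.
$$
Thus $0\le\chi_I\le\Delta$, $|\chi_I'|\le2$, and $\chi_I=\Delta$ on $I_2$.

**Proposition 6.1** (Local drift). For small $\Delta$ and every full interval $I$, we have $C^{-1}\sqrt\Delta\le\mathbb P(\mathcal N_I)\le C\sqrt\Delta$ and
$$
-\mathbb E\Big[\mathbf 1_{\mathcal N_I}\int\chi_I'\,\Pi_t\,dt\Big]\ge C^{-1}\Delta^2-C\Delta^{3/2}\lambda(I).\tag{6.1}
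$$

*Proof.* The probability bounds are Proposition 4.3. Choose a smooth $0\le\zeta\le1$, supported inside $I_2$, with $\int\zeta\,d\lambda\ge\lambda_0\Delta/4$. Define
$$
X(t,w)=\mathbb E\Big[\int_t^T\zeta(r)\,\tfrac12(aF_{ww})(r,W_r^\epsilon)\,dr\;\Big|\;W_t^\epsilon=w\Big].
$$
By (3.4),
$$
\mathbb EX(t_I,W^\epsilon_{t_I})=\mathbb E\int\zeta(r)\,(\mathsf uf)(r,W_r^\epsilon)\,dr-\int\zeta'(r)\,\mathbb E\Pi_r^\epsilon\,dr.
$$
The last term tends to zero by Propositions 3.3 and 4.1. On $\{w\le w_*\}$ we have $\mathsf uf\ge u_0\lambda^\epsilon/p$. Hence, for small $\epsilon$,
$$
\mathbb EX(t_I,W^\epsilon_{t_I})\ge C^{-1}\Delta.\tag{6.2}
$$

We next show that this expectation is carried by paths starting near $x_I$. By Proposition 4.3(ii), for small $\epsilon$ the source $\zeta aF_{ww}$ is supported in $I_2\times[x_I-\sqrt\Delta,x_I+\sqrt\Delta]$. Outside this box, $\mathcal DX=0$. Let $\Sigma$ be the boundary of the larger box
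$$
[t_I+\tfrac12\Delta,\ t_I+3\Delta]\times[x_I-2\sqrt\Delta,\ x_I+2\sqrt\Delta],
$$
with its final time face removed. Put $X_0=\inf_{|w-x_I|\le\sqrt\Delta}X(t_I,w)$.

Each point $(t_I,w)$ in this infimum can be joined to each point of $\Sigma$ by a bounded number of Harnack boxes of spatial size comparable to $\sqrt\Delta$, all avoiding the source. To do so, move in space before time $t_I+\Delta/2$, and then along a side of $\Sigma$. By (P4), $X\le CX_0$ on $\Sigma$.

A path must hit $\Sigma$ before it reaches the source. The strong Markov property gives
$$
\mathbb EX(t_I,W^\epsilon_{t_I})\le CX_0\,\mathbb P\big(\min_I|W^\epsilon-x_I|\le2\sqrt\Delta\big).
$$
Given $\mathcal F_{t_I}$, the probability that $W$ moves by more than $j\sqrt\Delta$ during $I$ is at most $C/j^2$. Summing over strips of width $\sqrt\Delta$ and using the density bound gives $\mathbb P(\min_I|W-x_I|\le3\sqrt\Delta)\le C\sqrt\Delta$. By uniform convergence of $W^\epsilon$ and (6.2), $X_0\ge C^{-1}\sqrt\Delta$ for small $\epsilon$.

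Define $\mathcal N_I^\epsilon$ as $\mathcal N_I$, with $W^\epsilon$ in place of $W$. Since $\chi_I\ge\Delta\zeta$, Itô's formula gives
$$
\begin{aligned}
-\mathbb E\Big[\mathbf 1_{\mathcal N_I^\epsilon}\int\chi_I'\Pi^\epsilon dt\Big]
&=\mathbb E\Big[\mathbf 1_{\mathcal N_I^\epsilon}\int\chi_I\big(\tfrac12aF_{ww}-\mathsf uf\big)(t,W^\epsilon_t)\,dt\Big]\\
&\ge\Delta\,\mathbb P(\mathcal N_I^\epsilon)\Big(X_0-\frac{\bar u}p\int_I\lambda^\epsilon dt\Big).
\end{aligned}
$$
Let $\epsilon\to0$ and use Proposition 3.3. ∎

Put $M=\bar u\beta^2/(2u_1)$, $\overline\Pi=\max\{\Pi,-M\}$ and $\overline\Xi=\overline\Pi/Y$. Almost everywhere on $\mathcal G\times\Omega$, we have $\overline\Pi=\Pi$ and $\overline\Xi=\Xi(u)$.

**Proposition 6.2** (Decomposition). After modification on a $dt\otimes d\mathbb P$-null set, we have on $\mathcal T$
$$
d\overline\Pi=dK+dN-\frac{\bar u}p\,\lambda(dt),\qquad d\overline\Xi=\frac{dK}Y+g_t\,dt+\mathbf h_t\cdot d\mathbf B_t .
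$$
Here $K$ is increasing and integrable, $N$ is a square-integrable martingale, $g\in L^1(\mathcal T\times\Omega)$, and $\mathbf h\in L^2(\mathcal T\times\Omega)$.

*Proof.* By (3.4), the process $\max\{\Pi_t^\epsilon,-M\}+\frac{\bar u}p\int_0^t\lambda^\epsilon$ is a submartingale. It is bounded uniformly in $\epsilon$, because $\pi\le\bar u^2/2$. Along a subsequence, it converges in $L^2(\mathbb P)$ for a.e. $t$.

The limit is a bounded submartingale on a set of times of full measure. Its right limits define a càdlàg submartingale that agrees with it for a.e. $t$. The Doob–Meyer theorem gives the first formula, and boundedness makes $N$ square integrable. By martingale representation, $N$ is a Brownian integral.

By Proposition 4.2, $Y$ is a continuous Itô process on $\mathcal T$, with values in $[1,\bar u]$. Itô's formula for $\overline\Pi/Y$ gives the second formula. ∎

### 6.2 Changing the clock between dates

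**Theorem 6.3** (Dichotomy). Under Assumption 2.1, exactly one of the following holds.

(i) The terminal optimizer $u^{\{T\}}$ satisfies $H_t(u^{\{T\}})\le c$ for all $t\in[0,T]$. Then $G_n=0$ for all $n\ge1$.

(ii) There is $C$ such that, for all $n\ge1$,
$$
C^{-1}n^{-3/2}\le G_n\le Cn^{-3/2}.
$$
Moreover, every set $S$ of at most $n$ dates satisfies
$$
\max_{t\in[0,T]}H_t(u^S)\ge c+C^{-1}n^{-3/2}.
$$

*Proof.* If $\lambda((0,T))=0$, then $\lambda$ is carried by $\{T\}$. By (3.1), $u^\star$ also solves the terminal problem, so (i) holds.

Suppose that $\lambda((0,T))>0$. Theorem 5.2 gives the upper bound. Since $G_n$ is nonincreasing, it suffices to prove the lower bound for large $n$. Fix $S$ with $|S|\le n$.

*Step 1: Unmonitored intervals.* Put $\Delta=|\mathcal G|/(12n)$, and tile $\mathcal T$ by intervals of length $3\Delta$, dropping any incomplete last one. The averages of $\mathbf 1_{\mathcal G}$ over these intervals converge to $\mathbf 1_{\mathcal G}$ in $L^1$. For large $n$, the full intervals therefore have total length at least $|\mathcal G|/2$, so there are at least $2n$ of them.

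Select $n$ full intervals whose interiors avoid $S$, and put
$$
\chi_t=\sum_I\mathbf 1_{\mathcal N_I}\chi_I(t).
$$
This process is adapted and vanishes on $S\cup\{T\}$. Since $n\Delta$ is constant, Propositions 6.1 and 6.2 give, for large $n$,
$$
(dt\otimes\mathbb P)(\chi>0)+\mathbb E\int(\chi')^2dt\le C\sqrt\Delta,\tag{6.3}
$$
$$
\mathbb E\int\chi\,dK\ge\mathbb E\int\chi\,d\overline\Pi=-\mathbb E\int\chi'\Pi\,dt\ge C^{-1}n\Delta^2-C\Delta^{3/2}\ge C^{-1}\Delta.\tag{6.4}
$$

*Step 2: A competing strategy.* For small $s>0$, define the clock $\theta(t)=t-s\chi_t$. Define $\hat u\ge0$ on this clock by
$$
\theta'(t)\big(\hat u_{\theta(t)}^2+\beta^2\big)=u_t^2+\beta^2 .
$$
This is possible because $u\ge u_1$ wherever $\theta'\ne1$. Let $O_t$ be the rotation taking $(u_t,\beta)$ to $\sqrt{\theta'(t)}\,(\hat u_{\theta(t)},\beta)$, and put
$$
\widehat{\mathbf B}_{\theta(t)}=\int_0^t\sqrt{\theta'}\,O\,d\mathbf B .
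$$
By Lévy's theorem, $\widehat{\mathbf B}$ is Brownian for $(\mathcal F_{\theta^{-1}(r)})$. Let $\widehat W$ be the wealth of $\hat u$ in the market driven by $\widehat{\mathbf B}$.

By construction, $\widehat W_{\theta(t)}$ and $W_t$ have the same martingale part. Their difference is
$$
e_t:=\widehat W_{\theta(t)}-W_t=\int_0^t\Big(\sqrt{\theta'(u^2+\beta^2)-(\theta')^2\beta^2}-u\Big)dr .
$$
Since $\theta(T)=T$, we have $\int\hat u^2=\int u^2$ and $\int\hat u=\int u+e_T$. Thus $J(\hat u)=V^\star-\mathbb Ee_T$.

For $t\in S$ we have $\theta(t)=t$. Subadditivity of CVaR gives $\operatorname{CVaR}_\alpha(-\widehat W_t)\le c+\mathbb Ee_t^-/p$. Apply (3.1) for $S$, together with Remark 2.2, to obtain
$$
V^\star-V(S)\ge\mathbb Ee_T-\frac\Lambda p\max_{t\in S}\mathbb Ee_t^-.\tag{6.5}
$$

*Step 3: The gain.* The derivative of the square root above with respect to $\theta'$, at $\theta'=1$, is $\Xi(u)$. Its second derivative is bounded when $u\ge u_1$ and $s$ is small. For $t\in S\cup\{T\}$, Taylor's formula and integration by parts give
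$$
e_t=-s\int_0^t\chi'\,\overline\Xi\,dr+O\Big(s^2\!\int(\chi')^2\Big)=s\int_0^t\frac\chi Y\,dK+E_t,
$$
where
$$
E_t=s\int_0^t\chi\,(g\,dr+\mathbf h\cdot d\mathbf B)+O\Big(s^2\!\int(\chi')^2\Big).
$$
The processes $|g|$ and $|\mathbf h|^2$ are integrable and do not depend on $S$. Since $0\le\chi\le\Delta$, (6.3) implies
$$
\mathbb E|E_t|\le s\Delta\,\omega(\Delta)+Cs^2\sqrt\Delta,
$$
where $\omega(\Delta)\to0$ as $\Delta\to0$, uniformly in $S$ and $t$.

The integral against $K$ is nonnegative, so $e_t^-\le|E_t|$. Using $Y\le\bar u$, (6.4) and (6.5), we find
$$
V^\star-V(S)\ge C^{-1}s\Delta-Cs\Delta\,\omega(\Delta)-Cs^2\sqrt\Delta .
$$
Take $s$ to be a sufficiently small fixed multiple of $\sqrt\Delta$. For large $n$, the right side is at least $C^{-1}\Delta^{3/2}$. This proves the lower bound on $G_n$, which also excludes (i).

*Step 4: The breach.* Apply (3.1) for $[0,T]$ to the strategy $u^S$:
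$$
V^\star\le V(S)+\Lambda\max_t\big(H_t(u^S)-c\big)^+ .
$$
The last assertion follows. ∎

**Remark 6.4** (Consequence for dual methods). Suppose that the Lagrangian of [8] is extended to $n$ dates, each with its own multiplier and threshold. By weak duality, its dual value is at most $V^\star-G_n$. In case (ii), reaching a dual value within $\varepsilon$ of $V^\star$ therefore needs at least a constant times $\varepsilon^{-2/3}$ multiplier–threshold pairs. This holds even if the dates are optimized and all control subproblems are solved exactly.

## 7 Examples

The Merton strategy has $H_t(1)=\kappa\sqrt{(1+\beta^2)t}-t$. Case (i) holds whenever this stays below $c$. Case (ii) holds whenever $H_T(1)\le c<\max_tH_t(1)$.

For example, take the parameters of [8]: $\mu=0.08$, $\sigma=0.2$, $\gamma=5$, $\beta^\perp=0.02$, $w_0=1$ and $\alpha=0.95$. Use a ten-year horizon and the limit $c_0=-0.78$. Then $T=1.6$, $\beta=0.25$ and $c=1.1$. We have $\beta\kappa\sqrt T<0.66$, $H_T(1)<1.09$ and $\max_tH_t(1)>1.12$, so case (ii) holds.

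For binding terminal limits, the following test uses the multiplier computed by the algorithm of [8].

**Proposition 7.1** (A sufficient condition for case (ii)). Let $\lambda_T>0$ be a multiplier for $S=\{T\}$. If $\lambda_T>pH_T(1)/T$, then case (ii) holds.

*Proof.* Suppose that (i) holds. Then we may take $\lambda=\lambda_T\delta_T$. Repeat the construction in Proposition 4.1 with $\tau(t)=(1-s)t$ and $s>0$. After time $(1-s)T$, the new dual process has $Y=1$ and $Z=Z^\perp=0$, so (4.2) remains valid. By (3.3),
$$
\frac1s\,\mathbb E\int_{(1-s)T}^T(u-1)^2dt\le\mathbb E\int_0^T(1-uY-\beta Z^\perp)\,dt+O(s).
$$
We have $uY\ge u=Y+Z$. By (3.2) and (2.1), the integral on the right is at most $-\mathbb E\int W^1dA\le\lambda_TH_T(1)$, where $W^1$ is the Merton wealth.

Passing to the limit in (3.5) gives, for a.e. $t<T$,
$$
0\le Y_t/u_t-1\le C(T-t)^{-1/2}e^{-(W_t-k_T)^2/(C(T-t))}.
$$
The bound tends to zero as $t\uparrow T$, since $W_T\ne k_T$ almost surely. Also $Y_t\to1+\lambda_T\xi_T/p$. The left side of the previous inequality therefore tends to $T\lambda_T^2/p$. Hence $\lambda_T\le pH_T(1)/T$. ∎

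**Corollary 7.2.** For every $T>0$ and $c>0$ there is $\alpha_0<1$ such that case (ii) holds whenever $\alpha\in[\alpha_0,1)$ and $0<\beta<\min\{1,c/(\kappa\sqrt T)\}$.

*Proof.* Assumption 2.1 holds with $u^\circ=0$. Choose $\mathcal E=\{B_T<-b\}$ with $\mathbb E[-B_T\mid\mathcal E]\ge c+T+1$. For $p\le\mathbb P(\mathcal E)$, (2.1) gives
$$
H_T(u')\ge\mathbb E[-W_T^{u'}\mid\mathcal E]\ge c+1-C'\|u'-1\|,
$$
where $C'$ depends only on $T$ and $c$. Thus $V(\{T\})\ge d$, for some $d>0$ independent of $\alpha$ and $\beta$.

By (3.1), $d\le\lambda_TH_T(1)$. Since $pH_T(1)^2\le2Tp\kappa^2\to0$ as $\alpha\uparrow1$, Proposition 7.1 applies. ∎

For the one-year incomplete-market calibration of [8], the threshold in Proposition 7.1 is about $0.216$. The multiplier reported there is $0.14$, so the test does not decide that instance.

## 8 Conclusion

In the linear–quadratic benchmark with nontraded risk and a strictly feasible limit, the two-parameter dual method of [8] either enforces the CVaR limit at all times or cannot be made exact by adding finitely many dates. In the second case, the best $n$ dates leave a value error of exact order $n^{-3/2}$, and every choice of $n$ dates leaves a breach of at least that order.

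Three questions remain open. We have not treated the complete market $\beta=0$. We have not shown that equally spaced dates attain the optimal rate. For the size of the breach, we have proved the lower bound $n^{-3/2}$ and only the upper bound $n^{-1}$.
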